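# Projection onto A Nonnegative Max-Heap: A Proof by Four Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Euclidean projection onto a non-negative max-heap, the set of non-negative vectors on a rooted tree whose entries never increase from parent to child. Liu, Sun and Ye showed that this projection is computed by a top-down algorithm that repeatedly removes a *maximal root-tree*. Their proof constructs dual variables for the positive blocks of the output and gives a second argument for the zero blocks. In this paper, we prove the same theorem, for every tree and every input, by one cycle of four inequalities. The cycle compares the set chosen by the algorithm with the top level set of an arbitrary minimizer and forces the two to coincide. Feasibility, optimality and uniqueness follow together. The only outside fact used is that a non-empty closed subset of $\mathbb{R}^p$ has a nearest point. The correctness of the accompanying bottom-up algorithm is a short consequence.

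## 1 Introduction

In regression with hierarchically organized features, one often wants a feature to enter the model only when its parent does [5, 9]. Let $T$ be a rooted tree with nodes $1,\dots,p$. The requirement can be imposed by restricting the model parameter to the non-negative max-heap

$$P=\{\mathbf{x}\in\mathbb{R}^p:\ \mathbf{x}\ge 0,\ \ x_i\ge x_j \text{ whenever } i \text{ is the parent of } j\}. \tag{1}$$

Each step of a projected gradient method over $P$ then solves, for some $\mathbf{v}\in\mathbb{R}^p$,

$$\min_{\mathbf{x}\in P}\ \frac12\|\mathbf{x}-\mathbf{v}\|_2^2. \tag{2}$$

The main theorem of Liu, Sun and Ye [5, Theorem 1] states that their top-down algorithm, Atda, returns the unique solution of (2).

Dropping $\mathbf{x}\ge0$ turns (2) into isotonic regression on a tree, for which Pardalos and Xue [7] gave an $O(p\log p)$ algorithm. Atda is a relative of the classical minimum lower sets algorithm for isotonic regression; see Brunk [2] and the monographs [1, 8]. Németh and Németh [6] showed that the sign constraint can be restored by taking the positive part of the isotonic fit. More recent treatments of the fit use threshold losses [4] or total variation denoising [3].

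The closest earlier argument to ours is the textbook proof of the minimum lower sets algorithm [1, 8]. We borrow two classical ideas from it: starting from a minimizer, and testing it by adding a constant on a suitable set. No result of these works is used in our proofs.

Our contribution is to arrange just two such tests into a closed cycle of inequalities, which carries the sign constraint and the recursion with it. In Section 2, we state Atda and prove the main theorem, with no preliminary lemma. In Section 3, which the main theorem does not need, we deduce the other theorem of [5]. We compare the argument with earlier ones in Section 4 and conclude in Section 5.

## 2 Atda: A Cycle of Four Inequalities

We first recall the definitions of [5], identifying each tree with its set of nodes. Let $T_r$ consist of the node $r$ and all its descendants. For a non-empty set $S$ of nodes, $\bar v(S)$ and $\bar x(S)$ denote the means of $\mathbf{v}$ and $\mathbf{x}$ over $S$.

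**Definition 1.** *A root-tree of $T_r$ is a set $R\subseteq T_r$ that contains $r$ and contains the parent of each of its other nodes.*

**Definition 2.** *The value of a root-tree $R$ is $m(R)=\max(\bar v(R),0)$.*

**Definition 3.** *A maximal root-tree of $T_r$ is a root-tree of greatest value that, subject to this, has the most nodes.*

We do not assume that the maximal root-tree is unique. This will come out of the proof.

### 2.1 The Algorithm

Algorithm 1 restates Atda, omitting a counter that only numbers the calls. The first call is made on $T$.

---

**Algorithm 1** $\mathrm{Atda}(T_r)$, from [5]

**Input:** the subtree $T_r$ and the entries of $\mathbf{v}$ on it

**Output:** the entries of $\tilde{\mathbf{x}}$ on $T_r$

1. Find a maximal root-tree $B$ of $T_r$.
2. Set $\tilde x_i=m(B)$ for all $i\in B$.
3. If $m(B)>0$, call $\mathrm{Atda}(T_c)$ for each node $c\notin B$ whose parent is in $B$.

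---

### 2.2 Illustration & Proof

Take the full binary tree on seven nodes, where $i\le3$ has children $2i$ and $2i+1$, and let $\mathbf{v}=(1,5,-2,3,1,4,-1)$. The root-trees $\{1,2\}$ and $\{1,2,4\}$ share the greatest value $3$, and the first call takes the larger one. Later calls take $\{5\}$, $\{3,6\}$ and $\{7\}$, giving $\tilde{\mathbf{x}}=(3,3,1,3,1,1,0)$.

Each later call starts just below a strict drop of the solution. Each call also selects exactly those nodes of its subtree that are level with its starting node. The proof shows that this always happens.

**Theorem 1** ([5, Theorem 1]). *For every rooted tree $T$ and every $\mathbf{v}\in\mathbb{R}^p$, problem (2) has exactly one solution, and it is the output $\tilde{\mathbf{x}}$ of $\mathrm{Atda}(T)$.*

**Proof:** Since $P$ is closed and non-empty, (2) has a solution. Let $\mathbf{x}$ be any solution; it suffices to show that $\tilde{\mathbf{x}}=\mathbf{x}$. Adding $t$ to the entries of $\mathbf{x}$ on a non-empty set $S$ changes the objective by

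$$|S|\,t\,\big(\bar x(S)-\bar v(S)+t/2\big), \tag{3}$$

and this is non-negative whenever the new vector lies in $P$.

Call a node $r$ *free* if it is the root of $T$ or if $x_r$ is strictly smaller than the entry at its parent. We show by induction on $|T_r|$ that, for free $r$, the call $\mathrm{Atda}(T_r)$ outputs $\mathbf{x}$ on $T_r$.

Let $B$ be the root-tree chosen by this call, and let $A=\{i\in T_r: x_i=x_r\}$. As $\mathbf{x}$ never increases down the tree, $A$ is also a root-tree of $T_r$. We claim that

$$m(B)\ \overset{(a)}{\le}\ \bar x(B)\ \overset{(b)}{\le}\ x_r\ \overset{(c)}{\le}\ m(A)\ \overset{(d)}{\le}\ m(B). \tag{4}$$

**(a)** Raising $\mathbf{x}$ slightly on $B$ keeps it in $P$, because only $r$ can have a parent outside $B$, and $r$ is free. Letting $t\downarrow0$ in (3) gives $\bar v(B)\le\bar x(B)$. Also $0\le\bar x(B)$.

**(b)** Every entry of $\mathbf{x}$ on $T_r$ is at most $x_r$.

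**(c)** This is clear if $x_r=0$. Otherwise, lowering $\mathbf{x}$ slightly on $A$ keeps it in $P$, because a child of a node of $A$ either lies in $A$ or has a strictly smaller entry. Letting $t\uparrow0$ in (3) gives $x_r=\bar x(A)\le\bar v(A)\le m(A)$.

**(d)** No root-tree of $T_r$ has a greater value than $B$.

Hence equality holds throughout (4). Equality in (b) gives $B\subseteq A$. Equality in (d) gives $|A|\le|B|$, by Definition 3. So $B=A$ and $m(B)=x_r$, and Step 2 outputs $\mathbf{x}$ on $B$.

If $m(B)=0$, then $\mathbf{x}$ vanishes on $T_r$, so $B=A=T_r$ and we are done. Otherwise, the subtrees $T_c$ of Step 3 partition $T_r\setminus B$. Each such $c$ is free, since it lies outside $A$ and its parent lies in $A$. The induction hypothesis therefore covers the rest of $T_r$.

The root of $T$ is free, so $\tilde{\mathbf{x}}=\mathbf{x}$. $\square$

## 3 Recognizing the Maximal Root-Tree

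Step 1 of Atda is carried out in [5] by a bottom-up procedure, Abuam, whose correctness rests on a five-case lemma. We replace that lemma by a description of the maximal root-tree that can be read off from (4). Let $\mu_r$ be the greatest value of a root-tree of $T_r$. For $i\in T_r$, let $[r,i]$ be the path from $r$ to $i$, including both ends.

**Lemma 1.** *If $o$ is the root of $T$, the solution of (2) is*

$$x_i=\min_{k\in[o,i]}\mu_k. \tag{5}$$

*Moreover, each $T_r$ has exactly one maximal root-tree, namely*

$$M_r=\{i\in T_r:\ \mu_k\ge\mu_r \text{ for all } k\in[r,i]\}. \tag{6}$$

**Proof:** Steps (c) and (d) did not use that $r$ is free, so $x_r\le\mu_r$ at every node. At a free node, (4) gives $x_r=\mu_r$. At any other node, $x_r$ equals the entry at the parent. Thus $x_o=\mu_o$, and $x_j=\min(x_i,\mu_j)$ whenever $i$ is the parent of $j$. This gives (5).

Now take $T_r$ itself as the input tree, which does not change $\mu_k$ for $k\in T_r$. The identity $B=A$ shows that any maximal root-tree is the set where the solution on $T_r$ equals its entry at $r$. By (5), this is the set (6). $\square$

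Formula (5) is a tree form of the classical min-max formula [1, 2, 8], truncated at zero. In the example of Section 2.2, $(\mu_1,\dots,\mu_7)=(3,5,1,3,1,4,0)$, and the minima along paths reproduce $\tilde{\mathbf{x}}$.

Algorithm 2 restates Abuam in our notation.¹

---

**Algorithm 2** $\mathrm{Abuam}(T_r)$, from [5]

**Input:** the subtree $T_r$ and the entries of $\mathbf{v}$ on it

**Output:** the maximal root-tree of $T_r$

Start with $R=\{r\}$ and repeat:

1. Let $C$ be the set of nodes outside $R$ whose parent is in $R$. If $C=\emptyset$, return $R$.
2. Compute $B_c=\mathrm{Abuam}(T_c)$ for each $c\in C$, and let $\tilde m=\max_{c\in C}m(B_c)$.
3. If $m(R)=\tilde m=0$, return $T_r$.
4. If $m(R)>\tilde m$, return $R$.
5. Add to $R$ every $B_c$ with $m(B_c)=\tilde m$.

---

**Theorem 2** ([5, Theorem 2]). *$\mathrm{Abuam}(T_r)$ terminates and returns $M_r$.*

**Proof:** By induction on $|T_r|$, Step 2 yields $B_c=M_c$, so $\tilde m=\max_{c\in C}\mu_c$. We show that $R$ remains a root-tree contained in $M_r$, as it is initially, and that every return is correct.

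If $C=\emptyset$, then $R=T_r$, and so $R=M_r$. Otherwise, $M_r$ is partitioned into $R$ and the non-empty sets $M_r\cap T_c$ with $c\in C$, each of which is a root-tree of its $T_c$. The mean over a disjoint union is at most the largest mean over a part, so

$$m(R)\le\mu_r\le\max(m(R),\tilde m). \tag{7}$$

If Step 3 returns, then $\mu_r=0$, and (6) gives $M_r=T_r$.

If Step 4 returns, then $\mu_c<\mu_r$ for all $c\in C$. By (6), $M_r$ meets none of these $T_c$, so $M_r=R$.

If Step 5 is reached, then $\mu_r\le\tilde m$. By (6), every old node $k$ of $R$ has $\mu_k\ge\mu_r$, and every node $k$ of an added $M_c$ has $\mu_k\ge\mu_c=\tilde m\ge\mu_r$. The enlarged $R$ is a root-tree, so by (6) it still lies in $M_r$. Since $R$ grows strictly, the loop ends. $\square$

## 4 Comparison with Earlier Proofs

We compare the proofs by what each must establish to reach Theorem 1. The proof in Section 2 needs the existence of a minimizer, the expansion (3) for two sets, and one induction.

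**The Original Proof** The argument of [5] starts from the output and certifies it. It has five parts:

1. It obtains uniqueness from strict convexity.
2. It checks, through a super-tree of blocks, that the output is feasible.
3. It relaxes (2) into one problem per block.
4. On positive blocks, it constructs dual variables recursively and verifies six KKT conditions.
5. On zero blocks, it proves a variational inequality by peeling an arbitrary feasible vector level by level.

None of these occurs in Section 2. Once the output is shown to equal an arbitrary minimizer, it is feasible, optimal and the only minimizer.

**The Classical Route** The simplest earlier route we know goes through the minimum lower sets algorithm [1, 2, 8]. In its standard form, the proof derives the variational characterization of the isotonic fit, shows that the fit equals the data mean on each level set, and then identifies the level sets in sorted order.

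Two more steps are needed to reach Theorem 1. One is the truncation theorem, which says that the solution of (2) is the positive part of the isotonic fit; it is proved in [6] by Moreau's decomposition. The other is a reconciliation of the two algorithms. The classical one optimizes untruncated means over the whole remaining forest, whereas Atda optimizes truncated means in each component separately.

Our proof rests on the same first-order principle, and its gain lies in removing these stages:

- The level-set identity $x_r=m(A)$ is a consequence of (4), so it is not proved beforehand.
- The truncation theorem is replaced by the observations $0\le\bar x(B)$ in (a) and $0\le m(A)$ in (c).
- The cycle holds at every free node of one fixed minimizer. Levels in different branches are never compared, and there is no second algorithm to reconcile.

**Recent Routes** Jordan, Mühlemann and Ziegel [4] write the loss as a mixture of threshold losses and solve a set optimization problem at each threshold. Chatterjee and Ghoshal [3] combine level sets with flow bounds for total variation denoising, and reach isotonic regression by an exact penalty. Both treat far more general problems than (2). They deliver min-max formulas for the isotonic fit, from which the sign constraint and the recursion of Atda would still have to be derived.

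## 5 Conclusion

In this paper, we have proved the main theorem of [5] at full strength by raising a minimizer on the set chosen by the algorithm and lowering it on its own top level set. The resulting cycle (4) covers ties and zero blocks, and it also leads to the correctness of the bottom-up algorithm. The theorems and algorithms are those of Liu, Sun and Ye, and the perturbation principle is classical; our contribution is the shorter derivation. We have not revisited the running-time bounds of [5], which are not part of either theorem.

## Footnotes

¹ We read $\tilde T$ in line 15 of Algorithm 2 of [5] as the current tree, called $T_0$ there and $R$ here. We also allow a merge to attach a subtree at any node of the current tree, as line 18 of that algorithm requires.
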